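# Sectionally Neighborly Polytopes and the Limits of Local ℓ¹/ℓ⁰ Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real $d\times n$ matrix, and put $m=n-d>0$. A support is a *set of local equivalence* if $\ell^1$ minimization recovers every vector it carries, whatever the signs and amplitudes. Donoho introduced this notion and related it to neighborliness of sections of the quotient polytope. We ask how large $k$ can be if most supports of size $k$ have the property.

We prove a limit valid for all matrices. When $m$ exceeds an absolute constant and $m/n$ is below another, the largest $k$ for which some matrix succeeds on 99% of supports is $n/2-\Theta(\sqrt{mn})$. When $n\ge1.08d$ and $d$ is large, every matrix fails on nearly all supports of size at least $.47d$.

For random projections we find the constant. As $m\to\infty$ and $m/n\to0$, the transition occurs at
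$$k=\frac n2-\Big(\frac M2+o(1)\Big)\sqrt{mn},\qquad M=\int_0^1(1-q^2)^{-1/4}\,dq=1.19814\ldots$$
Here $M$ arises as the ground state energy of a spherical spin glass. If first $n\to\infty$ with $d=\lfloor\delta n\rfloor$, and then $\delta\to1$, no unit-norm tight frame with coherence $n^{-1/2+o(1)}$ has a better constant. For unrestricted matrices the best constant in that limit lies between $1/4$ and $M/2=.599\ldots$; we do not determine it.

**Key Words and Phrases:** Centrosymmetric Polytopes. Sectional Neighborliness. $\ell^1$ Optimization. Lewis Position. Spin Glasses. Gross Errors.

## 1 Introduction

Given a real $d\times n$ matrix $A$ with $d<n$, and data $y=Ax_0$, one may try to recover a sparse $x_0$ by solving
$$(P_1)\qquad \min\|x\|_1\ \text{ subject to }\ y=Ax.$$
Donoho [3] described the outcome through the quotient polytope, the convex hull of the columns of $A$ and their negatives. He distinguished three levels of success at sparsity $k$:

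- recovery for all supports and all signs (*neighborliness*);
- recovery for most supports and all signs (*sectional neighborliness*);
- recovery for most supports and most signs (*facial neighborliness*).

The first level has a ceiling. When $n\ge d+2$, a theorem of McMullen and Shephard [14] gives $k\le(d+1)/3$ for every matrix. At the third level, random projections reach $k=.49d$ once $d/n$ exceeds about $.7$ [3, Corollary 1.5]. This paper finds a ceiling for the second level.

Call $I\subset\{1,\dots,n\}$ **good** if every $x_0$ supported in $I$ is the unique solution of its instance of $(P_1)$. Sets of local equivalence in the sense of [3] are good. The converse holds when $|I|\le d/2$ and every $d$ columns of $A$ are independent, which covers all our positive results.

Let $g_k(A)$ be the fraction of $k$-sets that are good. For $0<\epsilon<1$, let $k_\epsilon(A)$ be the largest $k$ with $g_k(A)\ge1-\epsilon$. This is our version of the local equivalence breakdown point of [3]. Throughout,
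$$m=n-d,\qquad R=m/n.$$

The first result assumes nothing about the matrix.

**Theorem 1** *Let $A$ be any real $d\times n$ matrix, $d<n$.*

*[a] Let $1\le k\le n/2$ and $\beta=1-2k/n$. If $\Delta=\frac12(1-\beta^2)\sqrt R-\beta$ is positive, then*
$$g_k(A)\le2\exp\big(-\Delta^2m/(8\pi)\big).$$

*[b] If $g_k(A)\ge.99$, then $k\le n/2-\sqrt{mn}/48+2\sqrt n$.*

The second shows that a loss of order $\sqrt{mn}$ is correct, and evaluates it for random projections. Put
$$M=\int_0^1(1-q^2)^{-1/4}\,dq=1.19814\ldots$$
(This is also Gauss's arithmetic-geometric mean of $1$ and $\sqrt2$.)

**Theorem 2** *For each $\eta>0$ there are $m_0$ and $R_0>0$ with the following property. Let $m\ge m_0$ and $R\le R_0$, and let $A$ be a uniform random orthoprojector from $\mathbf R^n$ to $\mathbf R^d$. Then*
$$E\,g_k(A)\ge1-2e^{-\eta^2m/(4\pi)}\quad\text{if }\ n-2k\ge(M+\eta)\sqrt{mn},$$
$$E\,g_k(A)\le2e^{-\eta^2m/(4\pi)}\quad\text{if }\ n-2k\le(M-\eta)\sqrt{mn}.$$

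The third shows that $M$ is also a limit for a large class of deterministic matrices.

**Definition 1** *Fix $0<\delta<1$. A sequence of $\lfloor\delta n\rfloor\times n$ matrices $A_n$ is **incoherent** if the orthoprojectors $\Pi$ onto their kernels satisfy, for every $\gamma>0$,*
$$\max_{i,j}\big|\Pi_{ij}-(1-\delta)1_{\{i=j\}}\big|=O(n^{-1/2+\gamma}).$$

For a tight frame with unit columns, $\Pi=I-(d/n)A^TA$. So such frames are incoherent when their coherence is $n^{-1/2+o(1)}$. This includes the identity/Hadamard and identity/Fourier matrices $[I\ H]$ and $[I\ F]$ of [3]. Random orthoprojectors form an incoherent sequence almost surely, by concentration of measure on the rotation group.

**Theorem 3** *Let $(A_n)$ be incoherent with ratio $\delta$, and fix $0<\epsilon<1$.*

*[a] For every $\delta$, $\ \limsup k_\epsilon(A_n)/n\le\frac12\big(1-\sqrt{1-\delta}\big)$.*

*[b] For each $\eta>0$ there is $\delta_0<1$, depending only on $\eta$, such that for $\delta>\delta_0$,*
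$$\limsup k_\epsilon(A_n)/n\le\tfrac12\big(1-(M-\eta)\sqrt{1-\delta}\big).$$

### 1.1 Corollaries

Theorems 1 and 2 give the order of the optimal loss, from bounded to proportional codimension.

**Corollary 1.1** *There are absolute constants $m_0$ and $R_0>0$ such that, for $m_0\le m\le R_0n$,*
$$n/2-.6\sqrt{mn}\ \le\ \max_A k_{.01}(A)\ \le\ n/2-.02\sqrt{mn}.$$

The next statement is a counterpart of the McMullen–Shephard bound for typical supports.

**Corollary 1.2** *There is $c>0$ such that, for all large $d$, all $n\ge1.08d$ and all $k\ge.47d$, every $d\times n$ matrix has $g_k(A)\le e^{-cd}$.*

So, at the ratio $n=4d/3$ featured in [3], random signs are essential to reach $.49d$. No choice of matrix removes the need for them.

**Corollary 1.3** *Fix $\epsilon$, and let $\tau(\delta)$ be the supremum of $\limsup k_\epsilon(A_n)/n$ over incoherent sequences with ratio $\delta$. Then*
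$$\tau(\delta)=\tfrac12-\big(\tfrac M2+o(1)\big)\sqrt{1-\delta},\qquad\delta\to1,$$
*and random orthoprojectors attain this asymptotic value.*

### 1.2 Earlier Work

Linial and Novik [12] determined the best possible order of ordinary neighborliness. A bound on neighborliness needs only one bad support, whereas Theorem 1[a] makes nearly all supports bad.

For random matrices, lower bounds on the sectional threshold are due to Donoho [4] and Stojnic [17, 18], and upper bounds to Stojnic [19]. The threshold is known to tend to $1/2$ as $\delta\to1$; see [22]. To our knowledge, these bounds do not identify the constant in Theorem 2, and no analogue of Theorem 1 was known.

We borrow several ideas.

- The adversary of Section 3 correlates a Gaussian vector with given data without changing its law. Liu, Sah and Sawhney [13] use a related principle in discrepancy theory.
- A square-root correction governed by a spin glass appears in the work of Dembo, Montanari and Sen on cuts of random graphs [2].
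- The iteration of Section 5 follows the incremental algorithms of Subag [20], Montanari [15], and El Alaoui, Montanari and Sellke [8]. Montanari and Zhou [16] applied these to projections of Gaussian data.

Two substantial results are quoted, as Theorems 4.1 and 5.1.

### 1.3 Contents

Section 2 collects elementary facts. Sections 3, 4 and 5 prove Theorems 1, 2 and 3. Section 6 derives the corollaries. Section 7 applies the results to decoding when errors have random sites and malicious values.

## 2 Preliminaries

We encode a set $I$ by the vector $s$ with $s_i=1$ on $I$ and $s_i=-1$ elsewhere. The following criterion is standard [5, 9].

**Lemma 2.1** *$I$ is good if and only if $\sum_is_i|z_i|<0$ for every nonzero $z\in\ker A$.*

**Proof.** If $x_0$ is supported in $I$, then $\|x_0+z\|_1\ge\|x_0\|_1-\sum s_i|z_i|$. This gives sufficiency. Conversely, the restrictions $z_I$ and $-z_{I^c}$ are distinct and have the same image under $A$. So goodness forces $\|z_I\|_1<\|z_{I^c}\|_1$. □

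Subsets of good sets are good, so $g_k$ is nonincreasing in $k$.

A *$p$-random set* contains each index independently with probability $p$. Let $\bar g_p$ be the probability that it is good. This is nonincreasing in $p$, and
$$\bar g_p\ \ge\ g_k\cdot Prob\{\mathrm{Bin}(n,p)\le k\}.\tag{2.1}$$
For such a set we write
$$s_i=\sigma\xi_i-\beta,\qquad\beta=1-2p,\qquad\sigma=\sqrt{1-\beta^2},\tag{2.2}$$
so that $\xi_i$ has mean $0$ and variance $1$.

We also use Lewis's position [11] for subspaces of $\ell^1$.

**Lemma 2.2** *Let $L\subset\mathbf R^n$ be a subspace of dimension $m$. There are unit vectors $u_i\in\mathbf R^m$ and weights $c_i\in[0,1]$ such that*
$$L=\big\{(c_i\langle u_i,\theta\rangle)_{i=1}^n:\theta\in\mathbf R^m\big\},\qquad\sum_ic_iu_iu_i^T=I_m,\qquad\sum_ic_i=m.$$

**Proof.** Take an $n\times m$ matrix with range $L$ and rows $x_i$. The function $T\mapsto\sum\|Tx_i\|_2$ is a norm on $m\times m$ matrices, so it has a minimum on $\{\det T=1\}$. Change basis so that the minimum is at the identity. The first-order condition says that $\sum_{x_i\ne0}x_ix_i^T/\|x_i\|_2$ is a positive multiple of $I_m$. Rescale to make it $I_m$, and write $x_i=c_iu_i$. Taking the trace gives $\sum c_i=m$. Evaluating the quadratic form at $u_i$ gives $c_i\le1$. □

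Below, $C$ denotes an absolute constant that may change from line to line.

## 3 A Limit for All Matrices

Fix an $m$-dimensional subspace $L\subset\ker A$, with $c_i$ and $u_i$ as in Lemma 2.2. Fix $0<p\le1/2$, and put
$$\Delta=\tfrac12(1-\beta^2)\sqrt R-\beta.$$

### 3.1 Basic Insights

It is easy to draw a null vector first and then place a set on its large entries. But that set is not $p$-random. We generate the two together in continuous time, so that the set is exactly $p$-random and the null vector is exactly Gaussian.

**Lemma 3.1 (Coupling).** *There is a joint distribution of a $p$-random set and a vector $z\in L$ such that each $z_i$ is $N(0,c_i^2)$ and*
$$E\sum_is_i|z_i|\ \ge\ \sqrt{2/\pi}\;\Delta\,m.$$

**Proof.** Let $B_1,\dots,B_n$ be independent standard Brownian motions. Define
$$\theta(t)=\sum_j\sqrt{c_j}\,B_j(t)\,u_j,\qquad Z_i(t)=\langle u_i,\theta(t)\rangle,\qquad\Gamma_i(t)=\int_0^t\mathrm{sgn}(Z_i)\,dB_i,$$
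with $\mathrm{sgn}(0)=1$. By Lemma 2.2, each $Z_i$ is a standard Brownian motion.

The $\Gamma_i$ are continuous martingales with brackets $\langle\Gamma_i,\Gamma_j\rangle_t=t1_{\{i=j\}}$. By Lévy's characterization they are independent Brownian motions. Choose $a\ge0$ with $Prob\{N(0,1)>a\}=p$, and put
$$I=\{i:\Gamma_i(1)>a\},\qquad z_i=c_iZ_i(1).$$
Then $I$ is $p$-random and $z\in L$.

Fix $i$ and drop the index. The jointly Gaussian processes $B$ and $Z$ have correlation $\sqrt c$. So $B=\sqrt c\,Z+\sqrt{1-c}\,B'$, where $B'$ is a Brownian motion independent of $Z$. Therefore
$$\Gamma(1)=\sqrt c\,\Lambda(1)+\sqrt{1-c}\,N,\qquad\Lambda(t)=\int_0^t\mathrm{sgn}(Z)\,dZ,$$
where $N$ is standard normal and independent of $Z$. Note that the other vectors $u_j$ have dropped out.

By Tanaka's formula and Skorokhod's reflection lemma, $|Z(1)|=\Lambda(1)-\min_{t\le1}\Lambda(t)$. Reversing time, $(|Z(1)|,\Lambda(1))$ is distributed as the maximum and the endpoint of a Brownian motion on $[0,1]$. Given the endpoint $x$, the maximum exceeds $y\ge x_+$ with probability $e^{-2y(y-x)}$. Integrating in $y$,
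$$E\big[\,|Z(1)|\ \big|\ \Lambda(1)=x\big]=\frac x2+h(|x|),\qquad h(r)=\frac12\Big(r+e^{r^2/2}\int_r^\infty e^{-t^2/2}dt\Big).$$
Here $h'(r)=\frac r2e^{r^2/2}\int_r^\infty e^{-t^2/2}dt\ge0$, and $E\,h(|\Lambda(1)|)=E|Z(1)|=\sqrt{2/\pi}$.

From now on all processes are evaluated at time $1$. Split $s$ into its odd and even parts in $\Gamma$:
$$s=\mathrm{sgn}(\Gamma)1_{\{|\Gamma|>a\}}-1_{\{|\Gamma|\le a\}}.$$
Since $(\Lambda,\Gamma)$ is a centered Gaussian pair, the mixed terms vanish, and
$$E\,s|Z|=\tfrac12E\big[\Lambda\,\mathrm{sgn}(\Gamma)1_{\{|\Gamma|>a\}}\big]-E\big[h(|\Lambda|)1_{\{|\Gamma|\le a\}}\big].$$

Because $E[\Lambda\mid\Gamma]=\sqrt c\,\Gamma$, the first term equals $\frac12\sqrt{2/\pi}\,\sqrt c\,e^{-a^2/2}$. The square $[-a,a]^2$ has Gaussian measure $\beta^2$ and contains the disc of radius $a$. Hence $e^{-a^2/2}\ge1-\beta^2$.

In the second term, $h(|\Lambda|)$ is nondecreasing in $|\Lambda|$, while $Prob\{|\Gamma|\le a\mid\Lambda\}$ is nonincreasing in $|\Lambda|$. So the expectation is at most the product of the two means, which is $\beta\sqrt{2/\pi}$. Thus
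$$E\,s_i|z_i|\ \ge\ \sqrt{2/\pi}\,\Big(\tfrac12(1-\beta^2)c_i^{3/2}-\beta c_i\Big).$$
Sum over $i$. We have $\sum c_i=m$, and by convexity $\sum c_i^{3/2}\ge m\sqrt R$. □

The next lemma converts this average into a probability.

**Lemma 3.2** *If $\Delta>0$, then*
$$\Delta^2m^2\ \le\ 8\pi\,\log(1/\bar g_p)\sum_ic_i^2.$$

**Proof.** Let $\mathcal G\subset\{\pm1\}^n$ encode the good sets. Its convex distance is
$$D(s)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{s'\in\mathcal G}\ \sum_{i:\,s_i\ne s_i'}\alpha_i.$$
Talagrand's inequality for product measures [21] states that $E\exp(D^2/4)\le1/\bar g_p$. By Jensen's inequality, $ED^2\le4\log(1/\bar g_p)$.

For $z\in L$ and $s'\in\mathcal G$ we have $\sum s_i'|z_i|\le0$. It follows that $\sum s_i|z_i|\le2\|z\|_2D(s)$. Apply this to the pair of Lemma 3.1, and use Cauchy–Schwarz:
$$\sqrt{2/\pi}\,\Delta m\ \le\ 2\Big(\sum c_i^2\Big)^{1/2}\big(4\log(1/\bar g_p)\big)^{1/2}.\qquad\square$$

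### 3.2 Theorem 1, Part [a]

Take $p=k/n$. Since $\sum c_i^2\le m$, Lemma 3.2 gives $\bar g_p\le\exp(-\Delta^2m/(8\pi))$. The integer mean $k$ is a median of $\mathrm{Bin}(n,p)$, so (2.1) gives $g_k\le2\bar g_p$. □

### 3.3 Theorem 1, Part [b]

For small $m$ the estimate $\sum c_i^2\le m$ is wasteful. We improve it by showing that frequent success forces null vectors to be spread out.

Suppose that $1/4\le p\le1/2$ and $\bar g_p\ge39/40$. We claim that
$$\beta\ge\sqrt R/24.\tag{3.1}$$

Fix a nonzero $z\in L$ and let $X=\sum\xi_i|z_i|/\|z\|_2$. Then $EX=0$ and $EX^2=1$. Also $EX^4\le3$, because $E\xi_i^4\le7/3$. Hölder's inequality gives $E|X|\ge1/\sqrt3$. Therefore
$$\frac1{2\sqrt3}\le EX_+\le\frac18+Prob\{X>1/8\}^{1/2},$$
and so $Prob\{X>1/8\}>1/40$.

Hence some good set has $X>1/8$. For that set, Lemma 2.1 and (2.2) give $\sigma\|z\|_2/8<\beta\|z\|_1$. Since $\sigma\ge\sqrt3/2$, we get
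$$\|z\|_2\le10\beta\|z\|_1\qquad\text{for all }z\in L.$$
Square this and average over the Gaussian vector of Lemma 3.1. As $E\|z\|_1^2\le(\sum c_i)^2$, we obtain $\sum c_i^2\le100\beta^2m^2$.

Lemma 3.2 now gives $\Delta\le10\beta\sqrt{8\pi\log(40/39)}\le8\beta$, which also holds trivially if $\Delta\le0$. Since $1-\beta^2\ge3/4$, this yields $\frac38\sqrt R\le9\beta$, proving (3.1).

By monotonicity, $\bar g_p<39/40$ for every $p>1/2-\sqrt R/48$.

Now let $g_k\ge.99$. We may assume $k>2\sqrt n$, since otherwise the conclusion holds. Put $p=k/n-2/\sqrt n$. By (2.1) and Hoeffding's inequality, $\bar g_p\ge.99(1-e^{-8})>39/40$. So $p\le1/2-\sqrt R/48$, which is the assertion. □

## 4 Randomly-Projected Cross-Polytopes

The kernel of a uniform random orthoprojector is distributed as the range of an $n\times m$ matrix $X$ with independent standard Gaussian rows $x_i$. Fix a set $I$ of size $k$. For $\theta\in S^{m-1}$ define
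$$F_i(\theta)=s_i\Big(\sqrt{\pi/2}\,|\langle x_i,\theta\rangle|-1\Big),\qquad Y=\max_\theta\sum_iF_i(\theta).$$
By Lemma 2.1,
$$I\text{ is good}\iff Y<n-2k.\tag{4.1}$$

The processes $F_i$ are independent and centered. Their common covariance is $K(\langle\theta,\theta'\rangle)$, where
$$K(q)=\sqrt{1-q^2}+q\arcsin q-1,\qquad K''(q)=(1-q^2)^{-1/2}.$$
Thus $K(q)=\sum_{j\ge1}a_jq^{2j}$, with $a_j>0$ and $\sum a_j=\pi/2-1$.

Let $G$ be the centered Gaussian process on $S^{m-1}$ with this covariance. Its increments have the same second moments as those of $F_i$, so
$$E\big(G(\theta)-G(\theta')\big)^2\le\tfrac\pi2\|\theta-\theta'\|_2^2.\tag{4.2}$$

### 4.1 Relevant Results About Spin Glasses

We use the zero-temperature Crisanti–Sommers formula, proved by Chen and Sen and by Jagannath and Tobasco.

**Theorem 4.1** [1, 10] *Let $Q$ be a nonzero even polynomial with nonnegative coefficients and $Q(0)=0$. Let $G_Q$ be the centered Gaussian process on $S^{m-1}$ with covariance $Q(\langle\theta,\theta'\rangle)$. Then*
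$$\lim_{m\to\infty}\frac{E\max G_Q}{\sqrt m}=\inf_\phi\ \frac12\int_0^1\Big(Q''(q)\phi(q)+\frac1{\phi(q)}\Big)dq,$$
*where $\phi$ ranges over the continuous, positive, nonincreasing, concave functions on $[0,1]$.*

Without the shape constraints, the minimizer would be $(Q'')^{-1/2}$. For our covariance that function is $(1-q^2)^{1/4}$, which is already concave and decreasing. This is why the constant has a closed form.

**Lemma 4.1** *$E\max G=(M+o(1))\sqrt m$ as $m\to\infty$.*

**Proof.** Let $K_J$ consist of the first $J$ terms of $K$, and let $M_J$ be the limit in Theorem 4.1 for $Q=K_J$.

By the inequality of arithmetic and geometric means, $M_J\ge\int_0^1\sqrt{K_J''}$. This integral increases to $M$. For an upper bound, take $\phi=(1-q^2)^{1/4}+t$ and use $K_J''\le K''$. This gives $M_J\le M+\pi t/4$ for every $t>0$. Hence $M_J\to M$.

In distribution, $G=G_{K_J}+G'$, where $G'$ is independent of $G_{K_J}$ and has covariance $K-K_J$. So
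$$E\max G_{K_J}\le E\max G\le E\max G_{K_J}+E\max G'.$$
The process $G'$ satisfies (4.2), and its variance is $v_J^2=\sum_{j>J}a_j$. By Dudley's entropy bound,
$$E\max G'\le C\sqrt m\int_0^{2v_J}\sqrt{\log(1+3/t)}\,dt.$$
Let $m\to\infty$, and then $J\to\infty$. □

### 4.2 Gaussian Approximation

**Lemma 4.2** *For every set $I$,*
$$\big|EY-\sqrt n\,E\max G\big|\le C\sqrt{mn}\;R^{1/6}\log(3/R).$$

**Proof.** Let $G_1,\dots,G_n$ be independent copies of $G$. Their sum is distributed as $\sqrt n\,G$.

First we discretize. Let $\mathcal N$ be an $R$-net of the sphere with $|\mathcal N|\le(3/R)^m$. The function $\sum F_i$ has Lipschitz constant at most $\sqrt{\pi n/2}\,\|X\|_{op}$, and $E\|X\|_{op}\le2\sqrt n$. So restricting it to $\mathcal N$ changes its expected maximum by at most $CnR$. For $\sum G_i$ the change is at most $CR\sqrt{mn\log(3/R)}$, by (4.2) and Dudley's bound on the modulus of continuity.

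Next we smooth the maximum. Put $\lambda=R^{1/3}$ and
$$\Phi(v)=\lambda^{-1}\log\sum_{\theta\in\mathcal N}e^{\lambda v(\theta)}.$$
Then $0\le\Phi(v)-\max_{\mathcal N}v\le nR^{2/3}\log(3/R)$.

Finally we replace the $F_i$ by the $G_i$ one at a time, following Lindeberg. At step $i$, condition on the sum $v$ of the other $n-1$ terms, and let $w$ be either $F_i$ or $G_i$. Write $\langle\cdot\rangle_t$ for the average over $\mathcal N$ with weights proportional to $e^{\lambda(v+tw)}$.

The first two derivatives of $t\mapsto\Phi(v+tw)$ at $0$ are $\langle w\rangle_0$ and $\lambda(\langle w^2\rangle_0-\langle w\rangle_0^2)$. Their expectations depend only on the mean and covariance of $w$, so they agree for the two choices.

For $0\le t\le1$, the third derivative is at most $8\lambda^2\langle|w|^3\rangle_t$ in absolute value. By Jensen's inequality and $\lambda\le1$,
$$\langle|w|^3\rangle_t=\frac{\langle|w|^3e^{t\lambda w}\rangle_0}{\langle e^{t\lambda w}\rangle_0}\le\langle|w|^3e^{|w|}\rangle_0\,\langle e^{|w|}\rangle_0.$$
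The weights in $\langle\cdot\rangle_0$ do not depend on $w$. By Cauchy–Schwarz, the right side therefore has expectation at most
$$\sup_\theta\big(E|w(\theta)|^6e^{2|w(\theta)|}\big)^{1/2}\cdot\sup_\theta\big(Ee^{2|w(\theta)|}\big)^{1/2}\le C.$$

So the $n$ replacements change $E\Phi$ by at most $Cn\lambda^2=CnR^{2/3}$. Since $\sqrt{mn}=n\sqrt R$, all the errors are within the stated bound. □

### 4.3 Proof of Theorem 2

By Lemmas 4.1 and 4.2, we can choose $m_0$ and $R_0$ so that $|EY-M\sqrt{mn}|\le\frac\eta2\sqrt{mn}$.

As a function of $X$, the variable $Y$ is $\sqrt{\pi n/2}$-Lipschitz in the Frobenius norm. Gaussian concentration gives
$$Prob\big\{|Y-EY|\ge\tfrac\eta2\sqrt{mn}\big\}\le2e^{-\eta^2m/(4\pi)}.$$
Combine this with (4.1), and average over $I$. □

### 4.4 Discussion

Comparing $G$ with a linear process, through (4.2) and the Sudakov–Fernique inequality, gives the constant $\sqrt{\pi/2}=1.2533\ldots$ in place of $M$. So this standard comparison is not sharp for sectional neighborliness. The true threshold is higher, by about $.028\sqrt{mn}$.

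## 5 Incoherent Dictionaries

Now $A$ is deterministic, and we construct the offending null vector by iteration.

### 5.1 Relevant Results About Iterations

We use the following special case of the state evolution theorem of Dudeja, Sen and Lu for semi-random matrices. It extends [6].

**Theorem 5.1** [7] *Let $\Psi$ be a sequence of deterministic symmetric $n\times n$ matrices of bounded operator norm. Suppose that the entries of $\Psi$ and of $\Psi^2-I$ are uniformly $O(n^{-1/2+\gamma})$ for every $\gamma>0$. Let $D$ be diagonal with independent uniform signs. Let $s_1,\dots,s_n$ be independent copies of a $\{\pm1\}$-valued variable $s$, independent of $D$.*

*Fix $T$ and bounded Lipschitz functions $f_t:\mathbf R^{t-1}\times\{\pm1\}\to\mathbf R$. Applying these coordinatewise, define*
$$y^t=D\Psi D\,f_t(y^1,\dots,y^{t-1};s),\qquad t=1,\dots,T.$$
*Let $(U_1,\dots,U_T)$ be centered Gaussian and independent of $s$, with covariance defined recursively by $EU_rU_t=Ef_rf_t$, where the functions are evaluated at $(U;s)$. Assume $E[U_rf_t]=0$ for $r<t$. Then, for every Lipschitz $h$,*
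$$\frac1n\sum_ih(y_i^1,\dots,y_i^T;s_i)\ \to\ E\,h(U;s)\quad\text{in probability.}$$

### 5.2 Constructing a Null Vector

Let $U_1,\dots,U_T$ be independent standard normal variables. Put
$$W_t=T^{-1/2}(U_1+\dots+U_t),\qquad W_0=0,\qquad W=W_T.$$
Let $\psi_1,\dots,\psi_{T-1}$ be bounded Lipschitz functions with $E\psi_t(W_{t-1})^2=1$. Define
$$V=T^{-1/2}\Big(1+\sum_{t=1}^{T-1}\psi_t(W_{t-1})U_t\Big),\qquad\kappa=\sqrt{\frac{1-\delta}\delta}.$$
Fix $0<p<1$, and let $s=\sigma\xi-\beta$ be as in (2.2), independent of the $U_t$.

**Lemma 5.1** *If $E\big[s\,|W+\kappa\xi V|\big]>0$, then every incoherent sequence with ratio $\delta$ has $\limsup k_\epsilon(A_n)/n\le p$.*

**Proof.** Choose an odd, bounded, Lipschitz function $\chi$ with $E\chi(U_1)^2=1$. Let $\tilde V$ be obtained from $V$ by replacing each factor $U_t$ by $\chi(U_t)$. If $\chi$ is close enough to the identity in Gaussian mean square, the hypothesis still holds for $\tilde V$.

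Put
$$\Psi=\frac{\Pi-(1-\delta)I}{\sqrt{\delta(1-\delta)}}.$$
Since $\Pi^2=\Pi$, the matrix $\Psi^2-I$ is a constant multiple of $\Psi$. So incoherence gives the hypotheses on $\Psi$ in Theorem 5.1. Take
$$f_1=\xi,\qquad f_{t+1}=\xi\,\psi_t(W_{t-1})\,\chi(U_t).$$

We check by induction that the Gaussian variables of Theorem 5.1 are independent and standard. Clearly $Ef_1^2=1$. Suppose the claim holds for $U_1,\dots,U_t$. Then $Ef_{t+1}^2=1$. For $r\le t$ we have $Ef_rf_{t+1}=0$, because $\chi(U_t)$ is centered and independent of the other factors. This completes the induction. Finally, $E[U_rf_t]=0$, because $\xi$ is centered and independent of $U$.

Let $f^t\in\mathbf R^n$ be the vector of values of $f_t$ in the iteration, and put
$$z=T^{-1/2}D\sum_{t=1}^T(y^t+\kappa f^t)=T^{-1/2}(\Psi+\kappa I)D\sum_{t=1}^Tf^t.$$
The matrix $\Psi+\kappa I$ is a multiple of $\Pi$, so $z\in\ker A_n$. Multiplication by $D$ does not change absolute values. Theorem 5.1 therefore gives
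$$\frac1n\sum_is_i|z_i|\ \to\ E\big[s\,|W+\kappa\xi\tilde V|\big]>0$$
in probability. By Lemma 2.1, $\bar g_p\to0$. By (2.1), $g_{\lceil pn\rceil}\to0$. □

### 5.3 Theorem 3, Part [a]

Take $\psi_t\equiv1$. Then $V-W=T^{-1/2}(1-U_T)$. As $T\to\infty$, the expectation in Lemma 5.1 tends to $\sqrt{2/\pi}\;E\big[s|1+\kappa\xi|\big]$.

Write $r=\sqrt{1-\delta}$. At $\beta=r$, the smaller value of $\kappa\xi$ is $-r/(1+r)$. So $1+\kappa\xi>0$ for all $\beta$ near $r$, and there
$$E\big[s|1+\kappa\xi|\big]=\kappa\sqrt{1-\beta^2}-\beta.$$
This is positive when $\beta<r$. Thus Lemma 5.1 applies, with $T$ large, to every $p$ slightly above $(1-r)/2$. □

### 5.4 Theorem 3, Part [b]

We now choose the $\psi_t$ to maximize the correlation of $V$ with the sign of $W$. Put $q_t=(t-1)/T$ and
$$b_t(x)=\sqrt{\frac2{\pi(1-q_t)}}\ \exp\Big(-\frac{x^2}{2(1-q_t)}\Big).$$
Gaussian integration by parts gives
$$E[U_t\,\mathrm{sgn}(W)\mid U_1,\dots,U_{t-1}]=T^{-1/2}b_t(W_{t-1}).$$
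Since $W_{t-1}$ is $N(0,q_t)$, we have $E\,b_t(W_{t-1})^2=\frac2\pi(1-q_t^2)^{-1/2}$. Let $\psi_t$ be $b_t$, normalized to have unit mean square. Then
$$E[V\,\mathrm{sgn}(W)]=\sqrt{\frac2\pi}\cdot\frac1T\sum_{t=1}^{T-1}(1-q_t^2)^{-1/4}.$$
The Riemann sum tends to $M$. We may assume $\eta<1$. Fix $T$ so that the sum exceeds $M-\eta/2$.

For real $w$ and $x$,
$$\big|\,|w+x|-|w|-x\,\mathrm{sgn}(w)\big|\le2|x|1_{\{|w|\le|x|\}}.$$
For $1/4\le p\le1/2$ we have $|\xi|\le\sqrt3$. By dominated convergence, uniformly in such $p$ as $\kappa\to0$,
$$E\big[s|W+\kappa\xi V|\big]=-\beta\sqrt{2/\pi}+\kappa\sigma\,E[V\,\mathrm{sgn}(W)]+o(\kappa).$$

Take $\beta=(M-\eta)\sqrt{1-\delta}$. As $\delta\to1$, the right side is at least $\sqrt{2/\pi}\,(\eta/2-o(1))\sqrt{1-\delta}$. So it is positive for $\delta>\delta_0(\eta)$, and Lemma 5.1 finishes the proof. □

### 5.5 Discussion

In units of $d$, part [a] reads
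$$\limsup\frac{k_\epsilon}{d}\le\frac1{2(1+\sqrt{1-\delta})}.$$
For $[I\ F]$, and for $[I\ H]$ with any Hadamard matrix $H$, the ceiling is $(1-1/\sqrt2)d$. Table 1 compares the ceiling with the sectional and facial bounds for random projections reported in [3].

**Table 1:** Thresholds as fractions of $d$.

| | $\delta=.5$ | $\delta=.75$ | $\delta=.9$ |
|---|---|---|---|
| Sectional, lower bound from [3] | .19 | .24 | .29 |
| Sectional, upper bound from Theorem 3[a] | .293 | .334 | .380 |
| Facial, lower bound from [3] | .38 | .52 | .66 |

## 6 Corollaries

**Proof of Corollary 1.1.** Apply Theorem 2 with $\eta=.001$ and $k=\lfloor n/2-\frac12(M+\eta)\sqrt{mn}\rfloor$. For large $m_0$ we have $k\ge n/2-.6\sqrt{mn}$ and $Eg_k(A)\ge.99$. So some matrix has $g_k\ge.99$. The upper bound follows from Theorem 1[b], since $1/48>.02$ and $m_0$ is large. □

**Proof of Corollary 1.2.** By monotonicity we may take $k=\lceil.47d\rceil$. First let $n=n'=\lceil1.08d\rceil$. As $d\to\infty$, we have $R\to2/27$ and $\beta\to7/54$. Hence $\Delta\to.0041\ldots>0$, and Theorem 1[a] gives the claim.

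Now let $n>n'$. A good set remains good when columns outside it are deleted. A uniform $k$-set is a uniform $k$-subset of a uniform $n'$-set. So $g_k(A)$ is at most the average of $g_k$ over the $d\times n'$ submatrices of $A$. □

**Proof of Corollary 1.3.** The upper bound is Theorem 3[b]. For the lower bound, take random orthoprojectors, which are almost surely incoherent. Apply Theorem 2, Markov's inequality and the Borel–Cantelli lemma. □

For unrestricted matrices with $d=\lfloor\delta n\rfloor$, solving $\Delta=0$ in Theorem 1[a] gives
$$\limsup_{n\to\infty}\ \max_A\frac{k_\epsilon(A)}n\ \le\ \frac12-\frac{\sqrt{1-\delta}}{2\,(1+\sqrt{2-\delta})}.$$
So as $\delta\to1$, the best coefficient of $\sqrt{1-\delta}$ lies between $1/4$ and $M/2$. We have not closed this gap. By Theorem 3, a sequence of matrices that beats $M/2$ cannot be incoherent.

## 7 Signal Recovery with Random Sites and Malicious Values

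Following [3], encode $\alpha\in\mathbf R^m$ as $B^T\alpha\in\mathbf R^n$, where $B$ has rank $m$. The receiver sees $w=B^T\alpha+e$ and minimizes $\|w-B^Ta\|_1$ over $a$.

The two error models analyzed in [3] are random signed sites and a fully malicious opponent. We consider the model between them. Chance picks $\lfloor pn\rfloor$ sites uniformly, with $0<p<1/2$. An opponent who knows the code and the sites then picks the error values.

Choose $A$ with $\ker A=\mathrm{range}(B^T)$. The residual $w-B^Ta$ ranges over $e+\ker A$. Hence the decoder returns $\alpha$ uniquely, for every error on a given set of sites, exactly when that set is good. Theorems 1[a] and 2 give the following.

**Corollary 7.1** *Fix $\beta=1-2p$ and a rate $R\in(0,1)$, and let $n\to\infty$ with $m/n\to R$.*

*[a] If $R>4\beta^2/(1-\beta^2)^2$, then for every linear code the opponent can defeat $\ell^1$ decoding with probability tending to one.*

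*[b] Fix $0<\eta<1$, let $\beta$ be small enough in terms of $\eta$, and take a uniformly random code. With probability tending to one, decoding withstands the opponent if $R\le(1-\eta)\beta^2/M^2$, and can be defeated if $R\ge(1+\eta)\beta^2/M^2$.*

In the last assertion, rates too large for Theorem 2 are handled by passing to a random subcode.

For comparison, a code in general position with a combinatorial decoder corrects all these errors at every rate $R<\beta$. As the error fraction approaches $1/2$, the best rate for $\ell^1$ decoding is of order $\beta^2$, whichever linear code is used. Random codes achieve $(.6966\ldots+o(1))\beta^2$.
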